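# HOW ILL-CONDITIONED CAN THE PILOT BE? SHARP LIMITS FOR SMOOTHED CROSS-VALIDATION AND PLUG-IN SELECTORS

Claude

*Autonomous unpublished manuscript*

## Summary

Smoothed cross-validation (SCV) and plug-in (PI) selectors of a bandwidth matrix both need a pilot matrix $G$. We ask which pilots make them consistent. We work with normal kernels in dimension $d\ge2$, and with mixtures of a bounded number of smooth clusters at arbitrary locations. Among pilots tending to zero, PI is consistent exactly when $n|G|^{1/2}\lambda_{\min}(G)^2\to\infty$. For SCV the largest eigenvalue replaces the smallest. It must dominate the optimal bandwidth, and $n|G|^{1/2}\lambda_{\max}(G)^2$ need then only stay above a critical level. Below that level the selector jumps to a matrix comparable with the pilot itself. For two equal normal clusters at Mahalanobis distance $2\Delta\to\infty$, it follows that some scalar pilot is consistent after pre-sphering if and only if $\Delta=o(n^{1/(d+3)})$ for PI, and $\Delta=o(n^{1/(d-1)})$ for SCV. We find the best attainable rates in both cases. An iterated unconstrained pilot has no such limit. It gives the relative rate $n^{-2/(d+6)}$ uniformly over cluster locations and affine transformations.

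*Key words:* affine equivariance; kernel density estimation; pilot bandwidth; pre-sphering; smoothed cross-validation; unconstrained bandwidth matrices.

## 1. Introduction

The plug-in and smoothed cross-validation methods choose the bandwidth of a kernel density estimator by way of a preliminary estimator, which has its own pilot bandwidth. For multivariate data this pilot can be a scalar matrix applied to sphered data (Duong & Hazelton 2003, 2005) or an unconstrained matrix (Chacón & Duong 2010, 2012). All four selectors have relative rate $n^{-2/(d+6)}$, and Chacón & Duong (2012) found that PI and SCV lead to essentially the same pilot selection problem. Yet their simulations show a clear advantage for unconstrained pilots on separated clusters, and the advantage appears to grow with the dimension.

The known rates cannot explain this, since they concern a fixed density and pilots whose eigenvalues are all of the same order. Relative to the shape of a cluster, a scalar pilot for the sphered data is elongated along the line joining the clusters. The question is therefore how ill-conditioned a pilot may be. We answer it for arbitrary sequences of pilots, including data-dependent ones, and find that PI and SCV behave quite differently.

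Several earlier results are related. Wand & Jones (1993) showed that sphering can give a poor shape to the *final* bandwidth, whereas here the final bandwidth is always unconstrained. Loader (1999) and Botev, Grotowski & Kroese (2010) discussed the harm done by a misspecified pilot or normal reference. Lacour & Massart (2016) proved a phase transition for another selector, in terms of its penalty constant. For the selectors considered here we know only of sufficient conditions on the pilot, such as those of Chacón & Duong (2012, 2013).

Section 2 fixes the setting, and Section 3 characterizes the consistent pilots. In Section 4 we derive the exact limits of scalar pilots and construct an unconstrained pilot that is free of them. All proofs are in the Appendix.

## 2. Bandwidth selection for clustered densities

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$, $d\ge2$. Let $\mathcal F$ be the set of symmetric positive-definite matrices, with Loewner order $\preceq$ and operator norm $\|\cdot\|$. For $A\in\mathcal F$, let $\phi_A$ be the $N(0,A)$ density and put
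$$\tilde f_A=n^{-1}\sum_{i=1}^n\phi_A(\cdot-X_i),\qquad v(A)=R(\phi_A)=(4\pi)^{-d/2}|A|^{-1/2},$$
where $R(g)=\int g^2$. The mean integrated squared error of $\tilde f_H$ is
$$\mathrm{MISE}(H)=\mathrm{MISE2}(H)-n^{-1}R(\phi_H*f),\qquad \mathrm{MISE2}(H)=n^{-1}v(H)+B(H),$$
with $B(H)=R(\phi_H*f-f)$. The usual approximation to $B(H)$ is $Q(H)=\frac14\int\mathrm{tr}^2(H\mathsf D^2f)$.

Replacing $f$ by $\tilde f_G$ in $B$ and in $Q$ gives the two criteria
$$\mathrm{SCV}(H)=n^{-1}v(H)+R(\phi_H*\tilde f_G-\tilde f_G),\qquad \mathrm{PI}(H)=n^{-1}v(H)+\tfrac14\int\mathrm{tr}^2(H\mathsf D^2\tilde f_G).$$
The first is the criterion of Hall, Marron & Park (1992) with its diagonal terms retained, as in Chacón & Duong (2012). The second is that of Chacón & Duong (2010), with pilot $2G$ in their notation. We write $\hat H_{\rm SCV}(G)$ and $\hat H_{\rm PI}(G)$ for any global minimizers over $\mathcal F$. These exist for every sample.

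The density may change with $n$, subject to the following condition, in which $k$ and $M$ are fixed.

**(D)** *$f=\sum_{j=1}^kw_jf_j(\cdot-m_j)$, where $(w_j)$ is any probability vector and the $m_j\in\mathbb R^d$ are arbitrary. Each density $f_j$ satisfies $\int\|x\|f_j(x)\,dx\le M$, and its characteristic function is bounded in modulus by $M(1+\|t\|)^{-d-5}$.*

We write $x\lesssim y$ if $x\le Cy$ for some $C$ and all large $n$, and $x\asymp y$ if also $y\lesssim x$. For matrices these symbols refer to the Loewner order. Put $h=n^{-1/(d+4)}$. Under (D), any minimizer $H_{\rm MISE}$ of the MISE satisfies $H_{\rm MISE}\asymp h^2I$. We assess a matrix $H$ by the affine invariant quantities
$$e(H)=\|H_{\rm MISE}^{-1/2}HH_{\rm MISE}^{-1/2}-I\|,\qquad \ell(H)=\mathrm{MISE}(H)/\mathrm{MISE}(H_{\rm MISE}).$$
A selector $\hat H$ is *consistent* if $e(\hat H)\to0$. This is equivalent to $\ell(\hat H)\to1$.

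In the almost sure statements below, the samples for different $n$ may be coupled in any way. A single null set serves for all sequences of pilots, so the pilots may depend on the data and even on $f$.

## 3. Consistent pilots for the two selectors

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G$, and define
$$\alpha(G)=\frac1{n|G|^{1/2}\lambda_d^2}.$$

**Theorem 1.** *Suppose that (D) holds. Almost surely, for every sequence $G=G_n$ in $\mathcal F$, the selector $\hat H_{\rm PI}(G)$ is consistent if and only if $\lambda_1\to0$ and $\alpha(G)\to0$. In that case*
$$e\{\hat H_{\rm PI}(G)\}\lesssim\lambda_1+\alpha(G),$$
*and the two sides have the same order if $\lambda_1/\lambda_d\to\infty$.*

SCV requires a different index. Its variance term and its diagonal terms together contribute $-n^{-1}\Gamma(H)$ to the criterion, up to a constant, where
$$\Gamma(H)=2v(G+H/2)-v(G+H)-v(H).$$
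This function is positive at $H=4G$, so the criterion rewards bandwidths that resemble the pilot. The price of such a bandwidth is its bias. We compare the two through
$$\theta(G)=\sup_{H\in\mathcal F}\frac{\Gamma(H)}{nQ(H)}.$$

**Theorem 2.** *Suppose that (D) holds. Then, uniformly in $G\in\mathcal F$,*
$$\theta(G)\asymp\frac1{n|G|^{1/2}\lambda_1^2}.\tag{1}$$
*Almost surely, the following statements hold for every sequence $G=G_n$ in $\mathcal F$.*

*(a) If $\lambda_1\to0$, $\lambda_1/h^2\to\infty$ and $\limsup\theta(G)<1$, then $\hat H_{\rm SCV}(G)$ is consistent.*

*(b) If $\hat H_{\rm SCV}(G)$ is consistent, then $\lambda_1\to0$, $\lambda_1/h^2\to\infty$ and $\limsup\theta(G)\le1$. Moreover,*
$$e\{\hat H_{\rm SCV}(G)\}\lesssim\lambda_1+\alpha(G+h^2I),$$
*and the two sides have the same order if $\lambda_1/\lambda_d\to\infty$.*

*(c) If $\lambda_1$ is bounded and $\liminf\theta(G)>1$, then $\hat H_{\rm SCV}(G)\asymp G$.*

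When $\lambda_1\asymp\lambda_d$, the two theorems give the same condition and the same error bound. This is the agreement observed by Chacón & Duong (2012). Otherwise they can be far apart. For example, take $d=2$ and $\lambda_1=n^{-1/4}$, so that $h^2=n^{-1/3}$. Then PI is consistent if and only if $n^{7/20}\lambda_2\to\infty$, while SCV remains consistent down to a constant multiple of $\lambda_2=n^{-3/4}$. In particular, the usual assumption $G^{-1}H\to0$ is not necessary.

The two methods also fail in different ways. The error bound for PI deteriorates gradually as $\alpha(G)$ grows. For SCV, with $\lambda_1\to0$ and $\lambda_1/h^2\to\infty$, the loss $\ell$ tends to one when $\theta$ stays below one and to infinity when $\theta$ stays above one. We do not decide the critical case $\limsup\theta=1$.

## 4. Scalar and unconstrained pilots for separated clusters

### 4.1. The limits of pre-sphering

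Let $S$ be the sample covariance matrix. Both criteria are affine equivariant, so using the pilot $g^2I$ for the sphered data amounts to taking $G=g^2S$. Consider the density
$$f=\tfrac12N(\Delta u,I)+\tfrac12N(-\Delta u,I),\qquad\|u\|=1.\tag{2}$$
By equivariance, the next result covers any common covariance matrix of the two components. Put
$$e^*_{\rm PI}=\inf_{g>0}e\{\hat H_{\rm PI}(g^2S)\},\qquad e^*_{\rm SCV}=\inf_{g>0}e\{\hat H_{\rm SCV}(g^2S)\}.$$
These are the errors of an oracle that picks the best scalar pilot for each sample.

**Corollary 1.** *Suppose that $f$ is given by (2), with $\Delta=\Delta_n\to\infty$. The following statements hold almost surely.*

*(a) $e^*_{\rm PI}\to0$ if and only if $\Delta=o(n^{1/(d+3)})$, and then $e^*_{\rm PI}\asymp(\Delta^{d+3}/n)^{2/(d+6)}$.*

*(b) $e^*_{\rm SCV}\to0$ if and only if $\Delta=o(n^{1/(d-1)})$, and then*
$$e^*_{\rm SCV}\asymp\begin{cases}(\Delta^{d+3}/n)^{2/(d+6)},&\Delta\le n^{2/(3d+12)},\\ n^{-2/(3d+12)},&n^{2/(3d+12)}\le\Delta\le n^{2/(3d-3)},\\ (\Delta^{d-1}/n)^{2/(d+4)},&\Delta\ge n^{2/(3d-3)}.\end{cases}$$

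*(c) If $\Delta/n^{1/(d+3)}\to\infty$, then $\inf_g\ell\{\hat H_{\rm PI}(g^2S)\}\to\infty$. If $\Delta/n^{1/(d-1)}\to\infty$, then $\inf_g\ell\{\hat H_{\rm SCV}(g^2S)\}\to\infty$.*

Thus every scalar pilot loses the rate $n^{-2/(d+6)}$ as soon as $\Delta\to\infty$, however many stages are used to choose it. The middle range in (b) has no counterpart for PI. Throughout that range, further separation leaves the best rate of SCV unchanged.

The $d$-variate test density of Chacón & Duong (2012, section 4.2) is an affine image of (2) with $\Delta=d\,2^{d-1}$. The table compares this value with the two limits at their sample sizes, $n=10^3$ and $n=10^4$.

| $d$ | $\Delta$ | $n^{1/(d+3)}$ | $n^{1/(d-1)}$ |
|---|---|---|---|
| 2 | 4 | 4.0, 6.3 | 1000, 10 000 |
| 3 | 12 | 3.2, 4.6 | 31.6, 100 |
| 4 | 32 | 2.7, 3.7 | 10, 21.5 |

The comparison ignores constants and is only indicative. It suggests that their experiment passes first the PI limit and then the SCV limit as $d$ increases, which would account for the growing advantage of unconstrained pilots.

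### 4.2. An iterated unconstrained pilot

Allowing the pilot to be unconstrained is not enough by itself, because a normal reference brings $S$ back into the calculation.

**Corollary 2.** *Suppose that $f$ is given by (2), with $\Delta\ge n^2$. The two-stage unconstrained SCV selector of Chacón & Duong (2012, section 4.1), with its minimizations carried out exactly, satisfies $\ell\to\infty$ almost surely.*

The bound $n^2$ is not meant to be sharp. To remove the dependence on $S$, put $\varepsilon=n^{-2/(d+6)}$ and proceed as follows.

(i) Set $G_0=\varepsilon S$.

(ii) For $j=0,1,\dots$, compute $H_j=\hat H_{\rm SCV}(G_j)$ and set $G_{j+1}=\varepsilon h^{-2}H_j$.

(iii) Stop at the first $J$ for which $G_{J+1}\succeq G_J/2$, and return $\hat H_{\rm IT}=H_J$.

The idea of tying the pilot to the current bandwidth comes from univariate methods (Sheather & Jones 1991; Gasser, Kneip & Köhler 1991; Engel, Herrmann & Gasser 1994). Horová, Koláček & Vopatová (2013) gave a different iterative method for full matrices. The new feature here is the following uniform guarantee.

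**Theorem 3.** *There is a constant $C$, depending only on $d$, $k$ and $M$, such that for every $n$ and every $f$ satisfying (D), with probability at least $1-Cn^{-2}$,*
$$e(\hat H_{\rm IT})\le Cn^{-2/(d+6)}\qquad\text{and}\qquad J\le2+(d+6)\frac{\log^+\|S\|}{\log n}.$$
*The procedure is affine equivariant, so the error bound also holds for every nonsingular affine image of such an $f$.*

For the density (2), a bounded number of iterations suffices whenever $\Delta$ grows at most polynomially in $n$.

**Remark 1.** For a single fixed smooth density, faster rates than $n^{-2/(d+6)}$ are known. Unbiased cross-validation is faster when $d\ge4$ (Chacón & Duong 2013), and root-$n$ selectors exist for diagonal bandwidths (Wu & Tsai 2004). Theorem 3 shows that the rate proved by Chacón & Duong (2012) can be kept at every separation, which by Corollary 1 no scalar pilot can do.

## Appendix: Proofs

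We work in the Fourier domain, as in Chiu (1991). Let $\chi$ and $\chi_n$ be the true and empirical characteristic functions, and put
$$\xi=\chi_n-\chi,\qquad d\mu=(2\pi)^{-d}dt,\qquad q_A(t)=t^\top At,$$
$$a(s)=s^2/4,\qquad b(s)=(1-e^{-s/2})^2.$$
Note that $0\le a(s)-b(s)\le s^3/8$. By Plancherel's theorem,
$$B(H)=\int b(q_H)|\chi|^2d\mu,\qquad \mathrm{SCV}(H)=n^{-1}v(H)+\int b(q_H)e^{-q_G}|\chi_n|^2d\mu,$$
and $Q$ and PI have the same form with $a$ in place of $b$.

The function
$$r(A)=\frac{nR(\tilde f_A)}{v(A)}=n^{-1}\sum_{i,j}\exp\{-q_{A^{-1}}(X_i-X_j)/4\}$$
is nondecreasing in $A$, and $1\le r\le n$. In contrast, $v(A)$, $R(\tilde f_A)=\int e^{-q_A}|\chi_n|^2d\mu$ and
$$N(A)=\int e^{-q_A}|\xi|^2d\mu=R(\tilde f_A-\phi_A*f)$$
are nonincreasing in $A$.

Throughout, $n$ is large, and the positive constants $c$ and $C$ may change from line to line. They depend on $d$, $k$ and $M$, and on the sequence of pilots once one has been fixed.

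**Lemma 1.** *Suppose that $0\le p\le1$, $\int p\,d\mu\ge c_0>0$ and $\int\|t\|^4p\,d\mu\le C_0$. Then, for $H\in\mathcal F$ and unit vectors $u$, with constants depending only on $c_0$, $C_0$ and $d$,*
$$\int a(q_H)p\,d\mu\asymp\|H\|^2,\qquad\int b(q_H)p\,d\mu\asymp\min(1,\|H\|^2),$$
$$\int(u^\top t)^2\|t\|^2(1-e^{-q_H})p\,d\mu\gtrsim\min(1,\|H\|).$$

*Proof.* By Markov's inequality, a fixed ball carries mass at least $c_0/2$ under $p\,d\mu$. Remove from it the slabs $|u^\top t|<\delta$ and $|u_1^\top t|<\delta$, where $u_1$ is a leading eigenvector of $H$. Since $p\le1$, mass at least $c_0/4$ remains if $\delta$ is small. On the remaining set $q_H\ge\delta^2\|H\|$, which gives the lower bounds. The upper bounds follow from $b\le\min(1,a)$ and $\int p\,d\mu\le C_0+\mu(\|t\|\le1)$. □

Under (D), $|\chi(t)|\le M(1+\|t\|)^{-d-5}$, so $f$ is uniformly bounded. Also $f$ gives mass at least $1/(2k)$ to some ball of radius $2M$, so $R(f)\ge c$. Hence Lemma 1 applies to $p=|\chi|^2$, and to $p=e^{-q_G}|\chi|^2$ when $G$ is bounded.

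**Lemma 2.** *Suppose that (D) holds, and put $\Psi(U)=v(U)+Q(U)$. Then $\mathrm{MISE2}\gtrsim h^4$ on $\mathcal F$, and $H_{\rm MISE}\asymp h^2I$. For a sequence of matrices $H$, the conditions $H\asymp h^2I$, $\mathrm{MISE2}(H)\lesssim h^4$ and $\ell(H)\lesssim1$ are equivalent. When they hold, $U=H/h^2$ satisfies*
$$c\|\nabla\Psi(U)\|-Ch^2\le e(H)\le C\|\nabla\Psi(U)\|+Ch^2.\tag{3}$$
*Finally, $e(H)\to0$ if and only if $\ell(H)\to1$.*

*Proof.* By Lemma 1, $\mathrm{MISE2}(H)\asymp n^{-1}|H|^{-1/2}+\min(1,\|H\|^2)$. Also $\mathrm{MISE2}-\mathrm{MISE}=O(n^{-1})=o(h^4)$. This proves the assertions preceding (3).

The function $v$ has positive-definite Hessian, and $Q$ is a nonnegative quadratic form with bounded coefficients and with $Q(U)\asymp\|U\|^2$ on $\mathcal F$. So $\Psi$ has a unique minimizer $U_0\asymp I$. On compact subsets of $\mathcal F$ we have $\|\nabla\Psi(U)\|\asymp\|U-U_0\|$ and $\Psi(U)-\Psi(U_0)\asymp\|U-U_0\|^2$.

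On such sets $h^{-4}\mathrm{MISE}(h^2U)$ and its gradient differ from those of $\Psi$ by $O(h^2)$, because $b'(s)=s/2+O(s^2)$ and $\int\|t\|^6|\chi|^2d\mu\le C$. Hence $H_{\rm MISE}=h^2\{U_0+O(h^2)\}$, and the remaining assertions follow. □

The next lemma is the only probabilistic step in the proofs of the theorems.

**Lemma 3.** *Under (D) there is an event $E_n$, of probability at least $1-Cn^{-2}$, on which*
$$n|\xi(t)|^2\le C\log(n+\|t\|)\quad\text{for all }t,\tag{4}$$
$$|nN(A)-v(A)|\le C\{v(A)/\log n+\log^2n\}\quad\text{for all }A\in\mathcal F\text{ with }\|A\|\le n^3.\tag{5}$$

*Proof.* Write $X_i=m_{Z_i}+Y_i$, where $Z_i$ is the cluster label. Then $\xi(t)=\sum_je^{it^\top m_j}\xi_j(t)$, where $\xi_j(t)$ is the centred average of the variables $1\{Z_l=j\}e^{it^\top Y_l}$. Outside an event of probability $Mn^{-2}$, the average of the $\|Y_l\|$ is at most $n^2$, so each $\xi_j$ is Lipschitz with constant $n^2+M$. Hoeffding's inequality gives $P\{n|\xi_j(t)|^2>y\}\le4e^{-y/4}$. Take $y=C\log(n+\|t\|)$ and sum over $t\in n^{-3}\mathbb Z^d$. This proves (4).

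For (5) we use Talagrand's (1996) inequality in the following form (Giné & Nickl 2016, section 3.3). Let $V_i$ be independent, identically distributed, centred elements of a separable Hilbert space. Suppose that $\|V_i\|\le\kappa$, and that $\mathbb E\langle g,V_i\rangle^2\le\sigma^2$ whenever $\|g\|\le1$. Then $Z=\|\sum_{i\le n}V_i\|$ satisfies
$$P\big(|Z-\mathbb EZ|>C[\{(n\sigma^2+\kappa\mathbb EZ)x\}^{1/2}+\kappa x]\big)\le Ce^{-x},\qquad x>0.$$

Take $V_i=\phi_A(\cdot-X_i)-\phi_A*f$ in $L_2$. Then $Z^2=n^2N(A)$, and we may take $\kappa=2v(A)^{1/2}$ and $\sigma^2=\|f\|_\infty$. Also $\mathbb EZ^2=n\{v(A)-R(\phi_A*f)\}$. Integrating the tail bound gives $\operatorname{var}Z\le C\{n+n^{1/2}v(A)\}$, which controls $(\mathbb EZ^2)^{1/2}-\mathbb EZ$. With $x$ a large multiple of $\log n$, we obtain
$$\big|\{nN(A)\}^{1/2}-v(A)^{1/2}\big|\le C(\log n)^{1/2}\{1+n^{-1/4}v(A)^{1/2}\}\tag{6}$$
outside an event whose probability is any prescribed negative power of $n$.

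Put $\beta=3d+1$. By rounding entries, we can find polynomially many matrices such that each $A$ with $n^{-\beta}I\preceq A\preceq2n^3I$ lies between two of them, in the sense that $A_-\preceq A\preceq A_+\preceq(1+n^{-1})A_-$. A union bound and the monotonicity of $N$ give (6) for all these $A$ at once.

Now let $\|A\|\le n^3$, and suppose that $A$ has an eigenvalue below $n^{-\beta}$. The matrix $A'=A+n^{-\beta}I$ satisfies (6), and $v(A)\ge v(A')\ge cn^2$. At both $A$ and $A'$, the triangle inequality gives
$$|r^{1/2}-(nN/v)^{1/2}|\le\{nR(f)/v\}^{1/2}\le Cn^{-1/2}.$$
Since $1\le r(A)\le r(A')$, inequality (6) holds for $A$ too. Finally, (6) implies (5), because $2(v\log n)^{1/2}\le v/\log n+\log^2n$. □

By the Borel–Cantelli lemma, $E_n$ almost surely occurs for all large $n$. From now on we assume that it does. The arguments are then deterministic, and they apply along any subsequence. We put $\eta=(n^{-1}\log n)^{1/2}=o(h^2)$ and note that
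$$R(\tilde f_I)^{1/2}\ge R(\phi_I*f)^{1/2}-N(I)^{1/2}\ge c.\tag{7}$$

**Lemma 4.** *For every sample and every $G$, both criteria attain their minima, and $\hat H_{\rm SCV}(G)\preceq Cn^2G$ with $C$ depending only on $d$.*

*Proof.* The PI criterion tends to infinity as $H$ leaves compact subsets of $\mathcal F$. For SCV,
$$\mathrm{SCV}(H)-R(\tilde f_G)=n^{-1}v(H)+R(\tilde f_{G+H})-2R(\tilde f_{G+H/2}).$$
At $H=4G$ this is at most $n^{-1}v(4G)-R(\tilde f_{3G})\le n^{-1}\{v(4G)-v(3G)\}=-cv(G)/n$. For every $H$ it is at least $n^{-1}v(H)-2v(G+H/2)$. So if $H$ does at least as well as $4G$, then $T=G^{-1/2}HG^{-1/2}$ satisfies $|I+T/2|\le Cn^2$ and $|T|\ge1/(4n^2)$. These conditions define a compact subset of $\mathcal F$, on which $T\preceq Cn^2I$. □

The local analysis is common to the two selectors.

**Lemma 5.** *Let $\hat H$ be either selector. Put $\bar G=G$ for PI and $\bar G=G+h^2I$ for SCV, and write $\bar\alpha=\alpha(\bar G)$. Suppose that $\hat H\asymp h^2I$. Then:*

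*(a) $\lambda_1$ and $\bar\alpha$ are bounded.*

*(b) $\hat H$ is consistent if and only if $\lambda_1\to0$ and $\bar\alpha\to0$.*

*(c) If $\hat H$ is consistent, then $\lambda_1/h^2\to\infty$ and $e(\hat H)\lesssim\lambda_1+\bar\alpha$. If also $\lambda_1/\lambda_d\to\infty$, then $e(\hat H)\asymp\lambda_1+\bar\alpha$.*

*Proof.* Let $u_j$ be orthonormal eigenvectors of $G$, put $t_j=u_j^\top t$, and let $\gamma_1\ge\dots\ge\gamma_d$ be the corresponding eigenvalues of $\bar G$. Write $\hat H=h^2U$. For PI put $w=e^{-q_G}$ and $A=G$. For SCV put $w=2e^{-q_G}b'(q_{\hat H})/q_{\hat H}$ and $A=G+\hat H$. Since $e^{-s}\le2b'(s)/s\le e^{-s/2}$, in both cases
$$e^{-q_A}\le w\le\min(e^{-q_A/2},e^{-q_G}),\qquad A\succeq G,\qquad A\asymp\bar G.$$
The gradient of the criterion vanishes at $\hat H$, which means that
$$v(U)U^{-1}=\int tt^\top q_U\,w|\chi_n|^2d\mu.\tag{8}$$

The left side of (8) is $\asymp I$. Taking traces gives $\int\|t\|^4w|\chi_n|^2d\mu\lesssim1$, and hence $R(\tilde f_A)\le\int w|\chi_n|^2d\mu\lesssim1$. The monotonicity of $r$ gives $R(\tilde f_{A/4})\le2^dR(\tilde f_A)$. Now evaluate (8) in the direction $u_1$, and use the Cauchy–Schwarz inequality and $q_A\ge\lambda_1t_1^2$:
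$$1\lesssim\int t_1^4w|\chi_n|^2d\mu\lesssim\lambda_1^{-2}R(\tilde f_{A/4})\lesssim\lambda_1^{-2}.$$
So $\lambda_1$ is bounded.

Expanding $|\chi_n|^2=|\chi+\xi|^2$ in (8), and bounding the cross term by (4), gives
$$2\nabla\Psi(U)=P_1-P_2+O(\eta),\tag{9}$$
where
$$P_1=\int tt^\top q_U(1-w)|\chi|^2d\mu,\qquad P_2=\int tt^\top q_U\,w|\xi|^2d\mu.$$
Since $1-e^{-q_G}\le1-w\le q_A$, Lemma 1 yields
$$\lambda_1I\lesssim P_1\lesssim(\lambda_1+h^2)I.\tag{10}$$

To bound $P_2$, choose constants with $e^{-C_1q_{\bar G}}\le w\le e^{-2c_1q_{\bar G}}$. By (5),
$$u_j^\top P_2u_j\lesssim\frac{N(c_1\bar G)}{\gamma_j\gamma_d}\lesssim\frac{v(\bar G)+\log^2n}{n\gamma_j\gamma_d}.$$
For a lower bound, use $t_d^4\ge(C_1\gamma_d)^{-2}\{1-\exp(-C_1\gamma_dt_d^2)\}^2$. Put $A_i=C_1(\bar G+i\gamma_du_du_d^\top)$, so that $v(A_i)=(1+i)^{-1/2}v(A_0)$. Since $1-2^{1/2}+3^{-1/2}>0$,
$$u_d^\top P_2u_d\gtrsim\frac{N(A_0)-2N(A_1)+N(A_2)}{\gamma_d^2}\ge\frac{cv(\bar G)-C\log^2n}{n\gamma_d^2}.$$
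If $v(\bar G)\ge\log^3n$, the logarithmic terms are absorbed by $v(\bar G)$. Otherwise $\gamma_d\gtrsim\log^{-6}n$, because $\gamma_1$ is bounded, and they contribute $o(h^2)$. As $P_2$ is positive semidefinite, we conclude that
$$\|P_2\|\le C\bar\alpha+o(h^2),\qquad u_1^\top P_2u_1\le C\bar\alpha\frac{\gamma_d}{\gamma_1}+o(h^2),\qquad u_d^\top P_2u_d\ge c\bar\alpha-o(h^2).\tag{11}$$

By (9) and (10), $P_2$ is bounded. So $\bar\alpha$ is bounded, which completes (a).

By (3) and (9), consistency is equivalent to $P_1-P_2\to0$. This holds if $\lambda_1\to0$ and $\bar\alpha\to0$. Conversely, suppose that $P_1-P_2\to0$ and that $\lambda_1\ge c$ along a subsequence. Then (10) and (11) give $\bar\alpha\gamma_d/\gamma_1\gtrsim1$. Since $\bar\alpha$ is bounded, $\gamma_d\gtrsim1$. But then $\bar\alpha\to0$, a contradiction. Hence $\lambda_1\to0$, so $P_1\to0$, $P_2\to0$ and $\bar\alpha\to0$. This proves (b).

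For (c), the inequality $\bar\alpha\ge(h^2/\gamma_1)^{(d+4)/2}$ shows that $\lambda_1/h^2\to\infty$. The upper bound then follows from (3) and (9)–(11). If $\lambda_1/\lambda_d\to\infty$, then $\gamma_1/\gamma_d\to\infty$. Evaluating $P_1-P_2$ in the directions $u_1$ and $u_d$ gives
$$\|P_1-P_2\|\ge\max\{c\lambda_1-o(\bar\alpha),\ c\bar\alpha-C\lambda_1\}\gtrsim\lambda_1+\bar\alpha.$$
The lower bound now follows from (3) and (9). □

**Proof of Theorem 1.** A consistent selector is $\asymp h^2I$. By Lemma 5, it therefore suffices to show that $\lambda_1\to0$ and $\alpha(G)\to0$ imply $\hat H_{\rm PI}\asymp h^2I$.

Put $p=e^{-q_G}|\chi_n|^2$. By (7), $\int p\,d\mu\ge R(\tilde f_I)\ge c$. Treating the logarithmic term as in the derivation of (11), we also have
$$\int\|t\|^4p\,d\mu\lesssim1+\lambda_d^{-2}N(G/2)\lesssim1+\alpha(G).$$
Lemma 1 gives $\mathrm{PI}(H)\asymp n^{-1}|H|^{-1/2}+\|H\|^2$ uniformly on $\mathcal F$. So the minimizer is $\asymp h^2I$. □

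**Proof of Theorem 2.** Let $T=G^{-1/2}HG^{-1/2}$ have eigenvalues $\tau_1\ge\dots\ge\tau_d$. Then $\Gamma(H)=v(G)\rho(T)$, where
$$\rho(T)=2|I+T/2|^{-1/2}-|I+T|^{-1/2}-|T|^{-1/2}\le2.$$
Call $H$ *thin* if $\tau_d\le2^{-d-3}$. Since
$$\frac{2v(G+H/2)}{v(H)}=2\prod_j\Big(\frac{2\tau_j}{2+\tau_j}\Big)^{1/2}\le2^{(d+1)/2}\tau_d^{1/2},$$
a thin $H$ has $\Gamma(H)\le-v(H)/2$. Any other $H$ satisfies $H\succeq cG$, and hence $v(H)\le Cv(G)$ and $Q(H)\ge c\lambda_1^2$.

This gives $\theta\lesssim v(G)/(n\lambda_1^2)$. The reverse bound follows from $\rho(4I)>0$, so (1) holds. For each $\delta>0$, the set $\{\rho\ge\delta\}$ is compact in $\mathcal F$. By (1), any $H$ achieving at least half the supremum that defines $\theta$ has $\rho(T)\ge c$. So the supremum is attained at some $H^*\asymp G$, with $\Gamma(H^*)\ge cv(G)$.

Now let $\lambda_1$ be bounded. By Lemma 4 we may restrict attention to $\|H\|\le n^3/2$. Put $B_G(H)=\int b(q_H)e^{-q_G}|\chi|^2d\mu$ and $\Phi(H)=\mathrm{SCV}(H)-N(G)$. Then
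$$\Phi(H)=n^{-1}v(H)+N(G+H)-2N(G+H/2)+B_G(H)+2\int b(q_H)e^{-q_G}\operatorname{Re}(\bar\chi\xi)\,d\mu.$$
By (4), the last term is $O\{\eta\min(1,\|H\|^2)\}$. Apply (5), noting that $v(G+H/2)\le2^{d/2}v(H)$ and $n^{-1}\log^2n=o(h^4)$. We obtain, uniformly in $H$,
$$\Phi(H)=-n^{-1}\Gamma(H)+B_G(H)+o\{n^{-1}v(H)+B(H)\}.\tag{12}$$
Here $B_G\le Q$, and $B_G\asymp B$ by Lemma 1. Also $B-B_G\lesssim\lambda_1B$.

*(a)* We claim that $\Phi\gtrsim\mathrm{MISE2}$ uniformly. For thin $H$ this is immediate from (12). For other $H$, (1) gives
$$n^{-1}v(H)\lesssim n^{-1}v(G)\asymp\theta\lambda_1^2\lesssim B(H).$$
It is therefore enough to show that $n^{-1}\Gamma(H)\le(1-\delta)B(H)$ for a fixed $\delta>0$. If $\|H\|\le\lambda_1^{1/2}$, then $Q(H)=B(H)\{1+o(1)\}$ and $n^{-1}\Gamma(H)\le\theta Q(H)$, which suffices. If $\|H\|>\lambda_1^{1/2}$, then $B(H)\gtrsim\lambda_1$, while $n^{-1}\Gamma(H)\le2n^{-1}v(G)\lesssim\lambda_1^2$. This proves the claim.

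Since $-\Gamma(H)\le2v(H)$, (12) gives $\Phi(h^2I)\lesssim h^4$. Hence $\mathrm{MISE2}(\hat H_{\rm SCV})\lesssim h^4$, and $\hat H_{\rm SCV}\asymp h^2I$ by Lemma 2. Finally, $\alpha(G+h^2I)\le h\lambda_1^{-1/2}\to0$, so Lemma 5 gives consistency.

*(c)* As $\theta>1$, (1) shows that $\mathrm{MISE2}(H^*)\lesssim v(G)/n$. So, for a fixed $\delta>0$,
$$\Phi(H^*)\le-(1-\theta^{-1})n^{-1}\Gamma(H^*)+o\{v(G)/n\}\le-\delta v(G)/n.$$
By (12), $\Phi(H)>0$ for thin $H$, and $\Phi(H)\ge-\{\rho(T)+o(1)\}v(G)/n$ for all other $H$. Every minimizer therefore has $\rho(T)\ge\delta/2$. This confines $T$ to a compact subset of $\mathcal F$, so $\hat H_{\rm SCV}\asymp G$.

*(b)* Lemma 5 gives everything except the bound on $\theta$. If $\theta\ge1+\delta$ along a subsequence, then (c) and consistency give $G\asymp h^2I$ along it. This contradicts $\lambda_1/h^2\to\infty$. □

**Proof of Corollary 1.** The density (2) satisfies (D), with constants that do not depend on $\Delta$. Put $\Sigma=I+\Delta^2uu^\top$. The vector $\Sigma^{-1/2}X_1$ has identity covariance, and each of its moments is bounded uniformly in $\Delta$. Markov's inequality and the Borel–Cantelli lemma give $\Sigma^{-1/2}S\Sigma^{-1/2}\to I$ almost surely.

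Thus $G=g^2S$ has one eigenvalue $\lambda=\lambda_1$ and $d-1$ eigenvalues $\asymp\lambda/\Delta^2$. In particular, $\lambda_1/\lambda_d\to\infty$, and
$$\alpha(G)\asymp\frac{\Delta^{d+3}}{n\lambda^{(d+4)/2}},\qquad\theta(G)\asymp\frac{\Delta^{d-1}}{n\lambda^{(d+4)/2}}.\tag{13}$$
For $\lambda\ge h^2$ we also have $\alpha(G+h^2I)\asymp\min\{\alpha(G),h\lambda^{-1/2}\}$. Since consistency requires $\lambda\to0$, the conditions on $\Delta$ in (a) and (b) are necessary.

Put
$$s_1=(\Delta^{d+3}/n)^{2/(d+6)},\qquad s_2=h^{2/3},\qquad s_3=(\Delta^{d-1}/n)^{2/(d+4)}.$$
The minimum of $\lambda+\alpha(G)$ is $\asymp s_1$, and is attained at $\lambda\asymp s_1$. Applying Theorem 1 to this choice, and to a sequence of nearly optimal $g$, proves (a).

For (b), suppose that $\Delta=o(n^{1/(d-1)})$, and put $s=\max\{\min(s_1,s_2),s_3\}\to0$. The minimum of $\lambda+h\lambda^{-1/2}$ is $\asymp s_2$, attained at $\lambda\asymp s_2$. Take $\lambda$ to be a large constant multiple of $s$. Then $\theta\le1/2$ and $\lambda/h^2\to\infty$, so Theorem 2 gives an error $\lesssim s$. Conversely, by Theorem 2(b), any consistent choice has $\lambda\gtrsim s_3$ and error $\gtrsim\max\{\lambda,\min(s_1,s_2)\}$. Hence $e^*_{\rm SCV}\asymp s$. The three cases follow on comparing $s_1$, $s_2$ and $s_3$.

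For (c), suppose that $\ell$ is bounded along a subsequence, for some choice of $g$. By Lemmas 2 and 5, $\hat H\asymp h^2I$ and $\lambda$ is bounded. For PI, (13) then gives $\alpha(G)\to\infty$, contrary to Lemma 5(a). For SCV it gives $\theta\to\infty$, so $\hat H\asymp G$ by Theorem 2(c). This is impossible, because $\lambda_1/\lambda_d\to\infty$. □

**Proof of Corollary 2.** For $m=6$ and then $m=4$, the selector chooses $\hat G_m$ to minimize the Euclidean norm of
$$\omega_m(G)=n^{-1}\mathsf D^{\otimes m}\phi_{2G}(0)+(\operatorname{vec}^\top G\otimes I)\hat\psi_{m+2},$$
where $\hat\psi_8=\mathsf D^{\otimes8}\phi_{2S}(0)$ and $\hat\psi_6=n^{-2}\sum_{i,j}\mathsf D^{\otimes6}\phi_{\hat G_6}(X_i-X_j)$. It returns $\hat H_{\rm SCV}(\hat G_4)$.

The symmetric array $\omega_6(G)$ vanishes if and only if
$$n^{-1}\int(x^\top t)^6e^{-q_G}d\mu=\int(x^\top t)^6q_Ge^{-q_S}d\mu\qquad\text{for all }x.$$
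The left side is a positive multiple of $(x^\top G^{-1}x)^3$. By the formula for normal moments, the right side is divisible by $x^\top S^{-1}x$, which is irreducible over $\mathbb R$. So a solution must be proportional to $S$. Among such matrices there is exactly one solution, namely $\hat G_6=[2/\{(d+6)n\}]^{2/(d+8)}S$. Using the eigenvalues of $S$ found above,
$$\|\hat\psi_6\|\le\int\|t\|^6e^{-q_{\hat G_6}/2}d\mu\lesssim n^{(d+6)/(d+8)}\Delta^{-1}=o(n^{-1}).$$

Therefore $n\omega_4(G)=\mathsf D^{\otimes4}\phi_{2G}(0)+o(\|G\|)$ uniformly in $G$. The first term has norm at least $c\|G\|^{-(d+4)/2}$, and it is arbitrarily small at large fixed multiples of $I$. Hence the minimum of $n\|\omega_4\|$ tends to zero, and $\|\hat G_4\|\to\infty$. By Lemmas 2 and 5(a), $\ell$ cannot be bounded along any subsequence. □

The last lemma describes one step of the iteration, however large or elongated the pilot may be.

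**Lemma 6.** *There are constants $c$ and $C$, depending only on $d$, $k$ and $M$, such that on $E_n$, for large $n$ and every $G\succeq(\varepsilon/\log n)I$,*
$$ch^2(I+G)\preceq\hat H_{\rm SCV}(G)\preceq Ch^2(I+G).$$

*Proof.* Put $W=(I+G)^{1/2}$, and substitute $z=Wt$ and $H=WH'W$. Then
$$|W|\,\mathrm{SCV}(H)=n^{-1}v(H')+\int b\{q_{H'}(z)\}p(z)\,d\mu(z),\qquad p(z)=e^{-q_G(t)}|\chi_n(t)|^2\le1.$$
We check the hypotheses of Lemma 1. Since $\|z\|^2=\|t\|^2+q_G(t)$, we have
$$1+\|z\|\le(1+\|t\|)\{1+q_G(t)^{1/2}\},\qquad q_G(t)\ge\varepsilon\|z\|^2/(2\log n).$$
By (D) and (4),
$$p(z)\le C(1+\|z\|)^{-2d-10}+Cn^{-1}\log(n+\|z\|)\exp\{-\varepsilon\|z\|^2/(2\log n)\}.$$
As $n^{-1}\varepsilon^{-(d+4)/2}=\varepsilon$, this gives $\int\|z\|^4p\,d\mu\le C$. On the other hand, the monotonicity of $r$ and (7) give
$$\int p\,d\mu=|W|R(\tilde f_G)\ge|W|R(\tilde f_{I+G})=n^{-1}v(I)r(I+G)\ge R(\tilde f_I)\ge c.$$
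By Lemma 1, the transformed criterion lies between fixed multiples of $n^{-1}|H'|^{-1/2}+\min(1,\|H'\|^2)$. Its minimizers therefore satisfy $ch^2I\preceq H'\preceq Ch^2I$. □

**Proof of Theorem 3.** Small $n$ are covered by enlarging $C$. It suffices to prove that $e(\hat H_{\rm IT})\lesssim\varepsilon$, and that the bound on $J$ eventually holds, along every sequence of densities satisfying (D) and of samples in $E_n$. Indeed, if no uniform constant existed, there would be a sequence along which one of these statements fails.

For a unit vector $u$, the inequality $1-\cos x\le x^2/2$ gives $1-|\chi_n(su)|^2\le s^2u^\top Su$. Choose a fixed $s$ with $M(1+s)^{-d-5}\le1/2$. Then (4) shows that $S\succeq cI$. So Lemma 6 applies to $G_0$, and by induction to every $G_j$, giving
$$c\varepsilon(I+G_j)\preceq G_{j+1}\preceq C\varepsilon(I+G_j).\tag{14}$$
For large $n$ it follows that $G_j\succeq c\varepsilon I$ and $\|G_j\|\le2C\varepsilon+n^{-j/(d+6)}\varepsilon\|S\|$.

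Any pilot $G\asymp\varepsilon I$ has $\theta(G)\asymp\varepsilon$ and $\alpha(G+h^2I)\asymp\varepsilon$. By Theorem 2, it gives a consistent selector with error $\lesssim\varepsilon$.

Put $j_0=\lceil(d+6)\log^+\|S\|/\log n\rceil$. Both $G_{j_0}$ and $G_{j_0+1}$ are $\asymp\varepsilon I$, so $H_{j_0}$ and $H_{j_0+1}$ are both consistent. Hence $G_{j_0+2}\succeq G_{j_0+1}/2$ for large $n$, and $J\le j_0+1$.

At the stopping index, (14) gives $G_J\preceq2G_{J+1}\preceq2C\varepsilon(I+G_J)$. So $G_J\asymp\varepsilon I$, and $e(H_J)\lesssim\varepsilon$. Equivariance holds because $S$, the SCV criterion and the Loewner order all respect affine changes of coordinates. □
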